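# Heterogeneous neural populations can lose the echo state property far below the mean-field transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field theory locates the transition of a heterogeneous random neural network from the mean square response of its neurons. We determine how far this criterion extends to driven networks, for large Gaussian tanh networks with finitely many neuron types and inputs that may depend on the connectivity. For neurons with nonnegative intrinsic feedback and susceptibility $\chi$, the mean-field transition is at $g_c^2\langle\chi^2\rangle=1$. Below it, a constant input makes the network multistable as soon as $g^2\chi_{\max}\langle\chi\rangle>\pi$. The constant $\pi$ is optimal, even against time-dependent inputs, in the highly heterogeneous limit $\langle\chi^2\rangle/(\chi_{\max}\langle\chi\rangle)\to0$ with the number of types fixed. Graded-persistent neurons too rare to move $g_c$ appreciably can therefore bring the driven threshold arbitrarily close to zero. In the same limit we find the exact thresholds for creating any given number of marginal modes. Finally, heterogeneous adaptation with a common decay rate can raise $g_c$ without bound, but as it does so the driven threshold stays bounded.

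## I. Introduction

Whether a recurrent network forgets its initial state decides what it can do with a signal. A network that forgets acts as a filter of its recent input, and one that does not can store information indefinitely. In random networks without input, the boundary is usually identified with the transition from quiescence to chaos [1].

Tomita and Teramae [2] calculated this transition for neurons with diverse intrinsic dynamics. Their main example was the graded-persistent activity (GPA) of entorhinal neurons [3]. They found $g_c^{-2}=\max_\omega\langle G(\omega)\rangle$, where $G$ is the squared frequency response of one neuron. GPA neurons lower $g_c$ by an amount that vanishes with their fraction, and heterogeneous adaptation can raise it. They expected signals to stabilize a quiescent network further, and proposed extending the theory to driven networks.

Inputs independent of the connectivity do tend to stabilize random networks [4, 5]. The echo state property of reservoir computing, however, requires forgetting under every input [6]. Specially built matrices can violate it although their resting state is stable [7]. For homogeneous Gaussian networks the possible loss is limited, because the standard norm condition guarantees the property up to half the critical coupling [6, 8].

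We show that heterogeneity makes the loss unbounded, and we find its size. We treat large tanh networks with finitely many neuron types and allow the input to depend on the connectivity. For normal and GPA neurons, the mean square susceptibility is replaced by the product of the largest and the mean susceptibility. An explicit constant input creates multistability below $g_c$ once this product exceeds $\pi/g^2$. In the highly heterogeneous limit, a matching bound shows that no input does better.

We then turn to adaptation with a common decay rate. Spreading the resonance frequencies makes $g_c$ arbitrarily large. Once $g_c$ is large, however, an oscillating input destroys the echo state property at a coupling that does not grow with $g_c$.

Section II defines the model and states the results. Section III compares them with earlier work and lists their limits. All proofs are in the Methods.

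## II. Result

### A. The network model and its threshold under external input

The model of Ref. [2] is

$$
\dot x_i=-x_i+a_i+\sum_{j=1}^N J_{ij}\phi(x_j)+I_i(t),\qquad \dot a_i=-\gamma_i a_i+\beta_i x_i, \tag{1}
$$

with $\phi=\tanh$ and $J=gX/\sqrt N$. The off-diagonal entries of $X$ are independent standard Gaussians, and $X_{ii}=0$.

A *population* consists of $K$ types. Type $l$ has parameters $\gamma_l>\max(0,\beta_l)$ and contains $N_l$ neurons, with $N_l/N\to p_l>0$. Brackets denote averages with weights $p_l$. The population is fixed as $N\to\infty$, and "w.h.p." means with probability tending to one.

An isolated neuron has impulse response $h(t)$, and its transfer function and susceptibility are

$$
H(s)=\frac{s+\gamma}{(s+1)(s+\gamma)-\beta},\qquad \chi=\max_\omega|H(i\omega)|. \tag{2}
$$

The transition point of Ref. [2] is given by $g_c^{-2}=\max_\omega\langle|H(i\omega)|^2\rangle$. For $g<g_c$, the undriven resting state is linearly stable w.h.p. (see Methods).

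The network has the *echo state property* if, for every bounded measurable input, the difference of any two solutions of Eq. (1) tends to zero. Given $X$, let $g_*$ be the infimum of the couplings at which this property fails. We will use

$$
\Lambda=g^2\chi_{\max}\langle\chi\rangle,\qquad \rho=\frac{\langle\chi^2\rangle}{\chi_{\max}\langle\chi\rangle}\in(0,1]. \tag{3}
$$

Normal and GPA neurons have $\beta\ge0$. Then $h\ge0$ and $\chi=\int_0^\infty h=\gamma/(\gamma-\beta)$, so a GPA neuron, whose $\gamma$ is close to $\beta$, has large $\chi$. For such populations, $g<g_c$ is equivalent to $\Lambda<1/\rho$. A homogeneous population has $\rho=1$, and a rare type of large susceptibility makes $\rho$ small.

### B. A constant input creates multistability below the transition point

Define the increasing sequence

$$
\Lambda_k=\frac{k\sqrt\pi\,\Gamma(k/2)}{\Gamma((k+1)/2)}=\pi,\ 4,\ \frac{3\pi}2,\ \frac{16}3,\ \dots,\qquad \Lambda_k\sim\sqrt{2\pi k}. \tag{4}
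$$

The *marginal modes* of an equilibrium are the null vectors of its Jacobian, counted by dimension. To linear order, each one holds a graded value without decay.

**Theorem 1.** *Let all $\beta_l\ge0$, $g<g_c$ and $\Lambda>\Lambda_k$. Then w.h.p.:*

*(a) Some constant input gives the network at least $2^k$ linearly stable equilibria.*

*(b) Some constant input gives an equilibrium with exactly $k$ marginal modes, at which every nonzero eigenvalue has negative real part.*

The mechanism is easiest to see for $k=1$. Let neuron 1 have susceptibility $\chi_{\max}$. The loop $1\to j\to1$ has gain $\chi_{\max}\chi_jJ_{1j}J_{j1}$, and in the resting network these gains cancel. An input can saturate the neurons whose loops are negative. Since $\mathbb E(X_{1j}X_{j1})_+=1/\pi$, the remaining loops add up to $\Lambda/\pi$. Thus the input only has to lower slopes of $\phi$.

### C. No input does better in a highly heterogeneous population

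**Theorem 2.** *(a) For any population, if $\Lambda<1/4$, the echo state property holds w.h.p.*

*(b) There is a constant $C=C(k,K)$ with the following property. If all $\beta_l\ge0$ and $\Lambda\le\Lambda_k-C\rho^{1/5}$, then w.h.p. no constant input gives an equilibrium with $k$ or more marginal modes. If this condition holds with $k=1$, the echo state property holds w.h.p.*

*Both conclusions hold simultaneously for all smaller couplings.*

Part (a) is the known diagonally scaled norm criterion [9], evaluated for this ensemble. Part (b) raises its constant from $1/4$ to the optimal value. Indeed, if all $\beta_l\ge0$ and $\rho<1/\pi$, Theorems 1 and 2 give, for every $\varepsilon>0$ and w.h.p.,

$$
\pi-C\rho^{1/5}\ \le\ g_*^2\,\chi_{\max}\langle\chi\rangle\ \le\ \pi+\varepsilon. \tag{5}
$$

Hence $g_*/g_c\sim\sqrt{\pi\rho}$ as $\rho\to0$. In the same limit, for fixed $\Lambda\in(\Lambda_k,\Lambda_{k+1})$, the largest number of marginal modes that an input can create is exactly $k$. This number grows as $\Lambda^2/2\pi$.

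For example, add a fraction $p$ of GPA neurons with susceptibility $\chi_0p^{-1/3}$ to normal neurons with susceptibility $\chi_0$. As $p\to0$, the transition point returns to its homogeneous value $1/\chi_0$, whereas $g_*\sim\sqrt\pi\,p^{1/6}/\chi_0\to0$.

The effect is already present for the two neurons in Fig. 1 of Ref. [2], which have $\chi=20/19$ and $\chi=51$.

- At $p=10^{-3}$, we have $g_c\approx0.519$ but $g_*\le0.237$. At $g=0.5$, Theorem 1 applies with $k=30$.
- For every sufficiently small $p>0$ we have $g_*\le0.243$, while $g_*\ge0.47$ at $p=0$. In the large-network limit, the threshold therefore jumps at $p=0$.

### D. The stored states can involve the whole GPA population

The equilibria of Theorem 1(a) differ appreciably in only $k$ neurons. For small $\rho$, the same thresholds suffice for states that differ in population averages.

**Theorem 3.** *Fix $k$, $K$ and $\Lambda>\Lambda_k$. There are $\rho_0,c_0>0$ such that the following holds if all $\beta_l\ge0$ and $\rho\le\rho_0$. Divide one type with $\chi=\chi_{\max}$ into $k$ fixed groups whose sizes differ by at most one, and let $\bar\phi_i(t)$ be the mean of $\phi(x_j(t))$ over group $i$. W.h.p. there is one constant input under which, for every $\sigma\in\{\pm1\}^k$, some solution satisfies $\sigma_i\bar\phi_i(t)\ge c_0$ for all $i$ and all $t\ge0$.*

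### E. Heterogeneous adaptation gives only bounded protection against input

Now let $\gamma_l=\gamma$ and $\beta_l<0$ for all types. Then $\operatorname{Re}[1/H(i\omega)]\ge1$, so $\chi\le1$. By Theorem 2(a), the echo state property holds w.h.p. for $g<1/2$.

The transition point can be arbitrarily large. Take $p_l=1/K$ and $\beta_l=\gamma-(\gamma+l)^2$. For $\omega\ge0$, Eq. (2) gives $|H_l(i\omega)|\le\min(1,|\gamma+l-\omega|^{-1})$, and hence $g_c\ge\sqrt{K/6}$. The driven threshold does not follow, whichever distribution is used to make $g_c$ large.

**Theorem 4.** *Fix $\gamma>0$ and $g>\tfrac12\pi^{3/2}(1+\gamma)$. There is $g_0=g_0(g,\gamma)$ such that every population with $\gamma_l=\gamma$, $\beta_l<0$ and $g_c\ge g_0$ lacks the echo state property at coupling $g$, w.h.p.*

Here $g_c$ is large because few neurons resonate at any one frequency. Our input modulates the slope of each neuron so that its oscillation is converted to the frequencies of its targets.

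## III. Discussion

The criterion of Ref. [2] describes the undriven network, and our results do not contradict it. They show that it cannot be extended to all inputs, even up to a constant factor, for either kind of heterogeneity studied there.

Other thresholds for heterogeneous networks concern undriven dynamics or gains independent of the couplings [10–14]. Inputs are known to induce chaos or multistability with gating [15] or with a shifted activation function [16]. In Eq. (1), by contrast, every slope is already maximal at rest.

Several ideas in our constructions come from earlier work. Stroud et al. used gain patterns to control a fixed network [17]. Closest to Theorem 1, Williams et al. used biases to select subnetworks of wide random networks and approximate finite-time trajectories [18]. Their theorem uses weights of order one and gives no coupling threshold. Loops through a few selected units [19] and correlated low-rank structure [20] are known to create outlying eigenvalues. Theorem 4 is a form of parametric resonance, which has been studied for periodically coupled networks [21]. The contributions here are the thresholds $\Lambda_k$, their optimality, and the bound for adaptation that is uniform as $g_c\to\infty$.

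Our inputs use knowledge of $J$ and may act on every neuron. We have not bounded their amplitude uniformly in $N$. Sharpness is proved only as $\rho\to0$ with $K$ fixed, and for $k\ge2$ it concerns marginal modes, not the number of stable states. We do not claim that the constant in Theorem 4 is optimal. It would be interesting to know whether a local learning rule can find such inputs, since for $k=1$ the choice of saturated neurons depends only on the signs of reciprocal connections.

## Methods

### Notation and estimates for Gaussian matrices

We write $\|\cdot\|$ for Euclidean and operator norms, $C$ and $c$ for positive constants independent of $N$, and $o(1)$ for terms that vanish in probability. The symbols $\chi$, $H$ and $h$ also denote the corresponding diagonal matrices. Sets or types used as subscripts denote submatrices.

At an equilibrium, put $D=\operatorname{diag}\phi'(x_i)$. Eliminating $a$ shows that, for $\operatorname{Re}s\ge0$, the $s$-eigenspace of the Jacobian is isomorphic to

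$$
\ker(\mathrm{Id}-H(s)JD). \tag{S1}
$$

Every diagonal $D$ with entries in $(0,1]$ occurs: choose $x$ with these slopes and set $I=\chi^{-1}x-J\phi(x)$.

For a matrix $Y$ of independent standard Gaussians and fixed matrices $A,B$, the Chevet–Gordon inequality and Gaussian concentration [22, 23] give

$$
\Pr\big(\|AYB\|>\|A\|\|B\|_F+\|A\|_F\|B\|+t\|A\|\|B\|\big)\le e^{-t^2/2}. \tag{S2}
$$

Let $J'$ be $J$ with independent $\mathcal N(0,g^2/N)$ entries added on the diagonal. Since $\|J-J'\|=o(1)$, norm and resolvent bounds pass from $J'$ to $J$. In particular, $\|J\|\le3g$ w.h.p.

**Lemma 1.** *Let $Y$ be an $n\times n$ matrix of independent $\mathcal N(0,1/n)$ entries. Let $P_\alpha$ be finitely many deterministic diagonal projections with sum $\mathrm{Id}$ and $n^{-1}\operatorname{tr}P_\alpha\to q_\alpha>0$. Fix $r<1$. W.h.p., uniformly over complex $E=\sum e_\alpha P_\alpha$ with $\sum q_\alpha|e_\alpha|^2\le r^2$,*

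$$
\|(\mathrm{Id}-EY)^{-1}\|\le C,\qquad n^{-1}\operatorname{tr}\big[P_\alpha(\mathrm{Id}-EY)^{-1}\big]=q_\alpha+o(1).
$$

*Proof.* We use two published results.

First, the normalized trace and the norm of any polynomial in $Y,Y^\top,P_\alpha$ converge to those of the same polynomial in a circular element $\mathsf c$, its adjoint, and projections free from it. This follows from strong asymptotic freeness of GOE and deterministic matrices [24], since $Y$ is a multiple of an off-diagonal block of a GOE matrix.

Second, an $R$-diagonal element $\mathsf t$ satisfies $\|\mathsf t^m\|\le(m+1)\|\mathsf t\|\|\mathsf t\|_2^{m-1}$ [25]. The limit $\mathsf t=\mathsf e\mathsf c$ of $EY$ is $R$-diagonal, with $\|\mathsf t\|_2\le r$.

Hence one fixed $m$ gives $\|\mathsf t^m\|\le1/4$ for all admissible coefficients. These form a compact set, so equicontinuity gives $\|(EY)^m\|\le1/2$ uniformly, w.h.p. The Neumann series therefore converges geometrically. For each $j\ge1$, $n^{-1}\operatorname{tr}[P_\alpha(EY)^j]\to0$, because the limiting joint law is invariant under multiplication of $\mathsf c$ by a phase. ∎

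By the maximum principle, $\langle|H(s)|^2\rangle\le g_c^{-2}$ for $\operatorname{Re}s\ge0$. Lemma 1 and Eq. (S1) thus give linear stability of the resting state for $g<g_c$.

### Effective coupling among $k$ selected neurons

Assume all $\beta_l\ge0$ and $g<g_c$. Choose a small $s_0>0$ such that $g^2\langle H(-s_0)^2\rangle<1$. Since $h\ge0$, we have $|H(s)|\le H(-s_0)$ for $\operatorname{Re}s\ge-s_0$.

Let $T$ consist of $k$ neurons of one type with $\chi=\chi_{\max}$, and let $B$ be its complement. For $j\in B$, put $\xi_j=(X_{ij})_{i\in T}$ and $\zeta_j=(X_{ji})_{i\in T}$. These are independent standard Gaussian vectors, independent of $J_{BB}$.

Partition the pairs $(\xi,\zeta)\in\mathbb R^{2k}$ into cells according to the signs of $\xi\cdot\zeta$ and of the entries of $\xi\zeta^\top$, discarding null cells. For a function $f$ with values in $[0,1]$ that is constant on cells, define

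$$
D_B=\operatorname{diag}f(\xi_j,\zeta_j),\qquad R=(\mathrm{Id}-D_BH_BJ_{BB})^{-1},\qquad \Sigma=J_{TB}RD_BH_BJ_{BT}.
$$

**Lemma 2.** *W.h.p., uniformly in $f$ and in $\operatorname{Re}s\ge-s_0$, we have $\|R(s)\|\le C$ and*

$$
\Sigma(s)=g^2\langle H(s)\rangle\,\mathbb E[f(\xi,\zeta)\,\xi\zeta^\top]+o(1).
$$

*Proof.* Condition on the cell of every $j$. Apply Lemma 1 with one projection for each pair of type and cell. This bounds $R$ and shows that its diagonal entries average to $1+o(1)$ over each such class.

Now condition on $J_{BB}$ as well, and write

$$
\Sigma=\frac{g^2}N\sum_{j,j'}(RD_BH_B)_{jj'}\,\xi_j\zeta_{j'}^\top .
$$

The pairs $(\xi_j,\zeta_j)$ remain independent, with bounded fourth moments. They are centered, because each cell is invariant under $(\xi,\zeta)\mapsto(-\xi,-\zeta)$. Only terms with $j=j'$ contribute to the mean, which therefore has the stated limit. Each entry has variance at most $CN^{-2}\|RD_BH_B\|_F^2=O(1/N)$.

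By the resolvent identity, $\Sigma$ is Lipschitz in the finitely many values taken by $D_BH_B$. This gives uniformity. ∎

For $D=\operatorname{diag}(D_T,D_B)$, the $B$ block of $\mathrm{Id}-HJD$ has the bounded inverse $\mathrm{Id}+H_BJ_{BB}RD_B$. Its Schur complement is

$$
Q(s)=\mathrm{Id}-H_T(s)\,[J_{TT}+\Sigma(s)]\,D_T,\qquad J_{TT}=o(1). \tag{S3}
$$

Thus $Q$ and $\mathrm{Id}-HJD$ have kernels of equal dimension, and a bound on $Q^{-1}$ bounds $(\mathrm{Id}-HJD)^{-1}$.

Finally, orthogonal invariance gives

$$
\mathbb E(\xi\cdot\zeta)_+=\frac{\mathbb E\|\xi\|}{\sqrt{2\pi}}=\frac k{\Lambda_k},\qquad \mathbb E\big[\mathbf 1\{\xi\cdot\zeta>0\}\,\xi\zeta^\top\big]=\frac{\mathrm{Id}}{\Lambda_k}. \tag{S4}
$$

### Construction of the stable states and marginal modes (Theorem 1)

Put $\lambda=\Lambda/\Lambda_k>1$, $A=\{j\in B:\xi_j\cdot\zeta_j>0\}$ and $Z=B\setminus A$.

*Part (a).* First consider the subnetwork on $T\cup A$ without input. This corresponds to $f=\mathbf 1\{\xi\cdot\zeta>0\}$, so $\chi_{\max}\Sigma(0)=\lambda\,\mathrm{Id}+o(1)$. Its equilibria are the zeros of $\Psi(x)=x-\chi J\phi(x)$.

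Let $x_*>0$ solve $x_*=\lambda\tanh x_*$. Strict concavity gives $\lambda\phi'(x_*)<1$. For $\sigma\in\{\pm1\}^k$, set

$$
x^0_T=x_*\sigma,\qquad x_A^0=(\mathrm{Id}-\chi_AJ_{AA})^{-1}\chi_AJ_{AT}\,\phi(x_T^0).
$$

Given $A$ and $J_{BB}$, the $\zeta_j$ are still independent standard Gaussians, because $\Pr(\xi\cdot\zeta>0\mid\zeta)=1/2$. Each coordinate of $x^0_A$ is therefore a centered Gaussian of variance $O(1/N)$. Hence $\|x_A^0\|_\infty=o(1)$, while $\|x^0_A\|\le C$. It follows that $\|\phi(x^0_A)-x^0_A\|=o(1)$ and $\|\Psi(x^0)\|=o(1)$.

Within distance $o(1)$ of $x^0$, the slopes are $\phi'(x_*)+o(1)$ on $T$ and $1+o(1)$ on $A$. For the limiting slopes, Eq. (S3) reads

$$
Q(s)=\Big(1-\phi'(x_*)\frac{g^2H_T(s)\langle H(s)\rangle}{\Lambda_k}\Big)\mathrm{Id}+o(1).
$$

For $\operatorname{Re}s\ge0$, the scalar has modulus at least $1-\lambda\phi'(x_*)>0$. So $(\mathrm{Id}-H(s)JD)^{-1}$ is uniformly bounded at all these points.

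At $s=0$ this bounds $\Psi'(x^0)^{-1}$. Since $\Psi'$ is Lipschitz uniformly in $N$, the Newton–Kantorovich theorem gives a zero of $\Psi$ within $o(1)$ of $x^0$. It is linearly stable by Eq. (S1). The $2^k$ zeros obtained in this way are distinct.

To restore $Z$, fix $N$. Apply $I_j=L$ for $j\in Z$, and $I_i=-\sum_{j\in Z}J_{ij}$ for $i\notin Z$. Shift the state of each neuron in $Z$ by its isolated equilibrium under input $L$. As $L\to\infty$, the vector field converges, in $C^1$ on compact sets, to that of the subnetwork driving stable linear neurons in $Z$. Linearly stable equilibria persist under such perturbations, so a finite $L$ suffices.

*Part (b).* For a real $k\times k$ matrix $\Theta$ in a small closed ball around zero, take $D_T=\mathrm{Id}$ and

$$
f_\Theta=\lambda^{-1}\mathbf 1\{\xi\cdot\zeta>0\}\big(1+\operatorname{sgn}(\xi)^\top\Theta\operatorname{sgn}(\zeta)\big)\in[0,1],
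$$

where signs are taken entrywise. Replace the zero gains on $Z$ by $1/N$. This changes $Q$ by $o(1)$ and makes $D$ realizable by a constant input.

The symmetry $\xi\mapsto-\xi$ gives

$$
\mathbb E\big[\mathbf 1\{\xi\cdot\zeta>0\}\,(\operatorname{sgn}(\xi)^\top\Theta\operatorname{sgn}(\zeta))\,\xi\zeta^\top\big]=\tfrac12\cdot\tfrac2\pi\,\Theta .
$$

Hence $Q(0)=-\Lambda_k\Theta/\pi+o(1)$, uniformly in $\Theta$. W.h.p. the continuous map $\Theta\mapsto\Theta+\pi Q(0)/\Lambda_k$ sends the ball into itself. Brouwer's theorem gives $\Theta=o(1)$ with $Q(0)=0$. This equilibrium has exactly $k$ marginal modes.

For this $\Theta$, we have $Q(s)=\vartheta(s)\mathrm{Id}+o(1)$, where

$$
\vartheta(s)=1-\frac{H_T(s)\langle H(s)\rangle}{\chi_{\max}\langle\chi\rangle}.
$$

The fraction is the Laplace transform of a probability density. Thus $\vartheta$ has a simple zero at $0$, has no other zero with $\operatorname{Re}s\ge0$, and tends to $1$ at infinity. By Rouché's theorem, $\det Q$ has exactly $k$ zeros in a small disc around $0$. They all lie at $0$, because $Q(0)=0$. Outside the disc, $Q(s)$ is invertible for $\operatorname{Re}s\ge0$. ∎

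### Bound on the feedback produced by any choice of gains

Put $M=\chi^{1/2}J\chi^{1/2}$, $\tau_i=\chi_i/\chi_{\max}$ and $n=N\langle\chi\rangle/\chi_{\max}$. Then

$$
M_{ij}=\sqrt{\Lambda\tau_i\tau_j/n}\;X_{ij},\qquad \frac1n\sum_i\tau_i\to1,\qquad \frac1n\sum_i\tau_i^2\to\rho .
$$

By Eq. (S2), $\|M\|\le2\sqrt\Lambda+o(1)$.

In this and the next two subsections, constants depend only on $k$, $K$ and an upper bound for $\Lambda$. Let $\epsilon=\rho^{1/4}$ be small. Let $S=\{i:\tau_i>\epsilon^2\}$, and let $F$ be its complement. Markov's inequality gives $|S|\le2n$ and $\sum_{i\in S}\tau_i\le2\epsilon^2n$ for large $N$. Equation (S2) then gives, w.h.p.,

$$
\|M_{SS}\|+\|M_{FF}\|\le C\epsilon. \tag{S5}
$$

Write $\mu_l=N_l\tau_l/n$, so that $\sum_{l\subset F}\mu_l=1+O(\epsilon^2)$.

**Lemma 3.** *If $\rho$ is sufficiently small, the following holds w.h.p. For every type $l\subset F$, every diagonal $D_l$ with entries in $[0,1]$, and all $U,V\in\mathbb R^{S\times k}$ with $\|U\|,\|V\|\le1$,*

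$$
\operatorname{tr}\big(U^\top M_{Sl}D_lM_{lS}V\big)\le k\mu_l\,\Lambda/\Lambda_k+C\rho^{1/5}.
$$

*Proof.* The maximum over $D_l$ is

$$
\Phi(U,V)=\frac{\Lambda\tau_l}n\sum_{j\in l}(\alpha_j\cdot\alpha'_j)_+,\qquad \alpha_j=U^\top\tau_S^{1/2}X_{Sj},\quad \alpha_j'=V^\top\tau_S^{1/2}X_{jS}^\top .
$$

For fixed $U$ and $V$, all these vectors are independent centered Gaussians with covariance at most $\mathrm{Id}$. Each product therefore has the law of $(P\xi)\cdot\zeta$ for some $\|P\|\le1$. Its positive part has mean $\mathbb E\|P\xi\|/\sqrt{2\pi}\le k/\Lambda_k$. Thus $\mathbb E\Phi\le k\mu_l\Lambda/\Lambda_k$.

The summands are independent and subexponential, with $\tau_l\le\epsilon^2$ and $N_l\tau_l\le2n$. Bernstein's inequality [23] gives

$$
\Pr\big(|\Phi-\mathbb E\Phi|>\rho^{1/5}\big)\le2\exp(-cn\rho^{2/5}/\epsilon^2)=2\exp(-cn\epsilon^{-2/5}).
$$

The pairs $(U,V)$ have an $\epsilon$-net in operator norm with at most $(3/\epsilon)^{4kn}$ points. For small $\epsilon$, a union bound covers the net. Finally, $\Phi$ is $k\|M\|^2$-Lipschitz in each argument, so leaving the net costs at most $C\epsilon$. ∎

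### Derivation of the lower bounds on the thresholds (Theorem 2)

The difference of two solutions with the same input obeys the linearized equations, with a diagonal matrix $D(t)$ of secant slopes in $[0,1]$. For $y=\chi^{-1/2}\Delta x$ and $\tilde h=h/\chi$,

$$
y=y_0+\tilde h*(MDy),
$$

where $y_0$ decays exponentially. Convolution by $\tilde h$ has norm at most one on $L^2[0,t]$.

It suffices to bound $y$ in $L^2[0,t]$ uniformly in $t$. The difference system then consists of exponentially stable linear neurons with square-integrable drive, so $(\Delta x,\Delta a)\to0$. Lowering $g$ is equivalent to scaling down $D$, so all our bounds also cover smaller couplings.

*Part (a).* If $\Lambda<1/4$, then $\|M\|<1$ w.h.p., and $\|y\|\le\|y_0\|/(1-\|M\|)$.

*Part (b).* Taking the constant in the theorem large forces $\rho$ to be small. Suppose an equilibrium has at least $k$ marginal modes. By Eq. (S1), $y=MDy$ has a $k$-dimensional real space of solutions. On this space, Eq. (S5) gives

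$$
y_F=(\mathrm{Id}-M_{FF}D_F)^{-1}M_{FS}D_Sy_S,\qquad y_S=\big(M_{SF}D_FM_{FS}D_S+O(\epsilon)\big)y_S .
$$

The map $y\mapsto y_S$ is therefore injective. Let the columns of $U$ be an orthonormal basis of its image. Take the trace against $U$, apply Lemma 3 with $V=D_SU$, and sum over types. We obtain

$$
k\le k\Lambda/\Lambda_k+C\rho^{1/5}.
$$

This contradicts the hypothesis when the constant in the theorem is large enough.

For the echo state property, let $k=1$ and use norms in $L^2[0,t]$. Equation (S5) gives $\|y_F\|\le C(\|y_S\|+\|y_0\|)$. Substitute the equation for $y_F$ into that for $y_S$. Within one type the filter is scalar and commutes with $M_{lS}$, so

$$
\|y_S\|\le\sum_{l\subset F}\big\|M_{Sl}D_l(\cdot)M_{lS}\,[\tilde h_l*(D_Sy_S)]\big\|+C\epsilon\|y_S\|+C\|y_0\|.
$$

Lemma 3 with $k=1$ bounds the operator norm of $M_{Sl}D_l(t)M_{lS}$ at every time. Therefore

$$
\|y_S\|\le(\Lambda/\pi+C\rho^{1/5})\|y_S\|+C\|y_0\|,
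$$

and the first coefficient is less than one by hypothesis. ∎

### Construction of the collective states (Theorem 3)

Keep the notation above, with $\lambda=\Lambda/\Lambda_k$. Now let $T$ be the whole selected type, so $|T|\le2\epsilon^4n$. Let the columns of $\mathcal E\in\mathbb R^{T\times k}$ be the normalized indicators of its groups. Define

$$
A=\{j\in F:(\mathcal E^\top X_{Tj})\cdot(\mathcal E^\top X_{jT}^\top)>0\}.
$$

Saturate all neurons outside $T\cup A$, and cancel their outputs, as in Theorem 1(a). At fixed $N$ the recurrent drive is bounded. Along the solutions constructed below, large $L$ therefore makes the residual effect of these neurons arbitrarily small, uniformly in time. We absorb it in the error terms.

We need two matrix estimates. For $l\subset F$, let $W_l=M_{T,l\cap A}M_{l\cap A,T}$. The components of $X_{Tj}$ and $X_{jT}^\top$ orthogonal to $\mathcal E$ are independent of $A$, so Eq. (S4) gives $\mathbb EW_l=\lambda\mu_l\mathcal E\mathcal E^\top$. The Bernstein and net argument of Lemma 3, applied to $u^\top W_lv$, gives w.h.p.

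$$
\|W_l-\lambda\mu_l\mathcal E\mathcal E^\top\|\le C\rho^{1/5}. \tag{S6}
$$

Next, type $l$ has at most $\tau_l^{-\tau_ln}(1+\tau_l)^{N_l}\le e^{2n}$ subsets $A'$ of size at most $\tau_ln$. Equation (S2) with $t=3\sqrt n$ shows that w.h.p. all of them satisfy

$$
\|M_{TA'}\|\le C\epsilon. \tag{S7}
$$

For $t<0$, clamp the outputs of group $i$ at $\sigma_i$ and place the system at an equilibrium. One exists by Brouwer's theorem, since $\phi$ is bounded. Release the clamp at $t=0$. This defines a solution of Eq. (1) for $t\ge0$.

On $T\cup A$, let $y=\chi^{-1/2}x$, and let $r$ be $\chi^{-1/2}$ times the vector of outputs. Then $y=\tilde h*(Mr)$ on the whole time axis, and each $\tilde h_l$ is a probability density. We have $\|r_T\|\le b:=\sqrt{|T|/\chi_{\max}}$ and $|r_j|\le|y_j|$ on $A$. By Eq. (S5), uniformly in time,

$$
\|y_A\|\le Cb,\qquad y_A=\tilde h*(M_{AT}r_T)+O(\epsilon b).
$$

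At any time, at most $C\chi_lb^2/\epsilon^2\le\tau_ln$ neurons of $l\cap A$ have $|x_j|>\epsilon$. The others satisfy $|r_j-y_j|\le\epsilon^2|y_j|$. Equation (S7) therefore gives $\|M_{TA}(r_A-y_A)\|\le C\epsilon b$. With Eqs. (S5) and (S6),

$$
y_T=\lambda\,\psi*(\mathcal E\mathcal E^\top r_T)+O(\rho^{1/5}b),
$$

where $\psi$ is the probability density proportional to $\tilde h_T*\sum_{l\subset F}\mu_l\tilde h_l$. Since $\phi$ is 1-Lipschitz, averaging over group $i$ gives

$$
\bar\phi_i(t)=\tanh\big(\lambda(\psi*\bar\phi_i)(t)\big)+O(\rho^{1/5}),\qquad t\ge0 .
$$

Choose $c_0\in(0,1)$ with $\tanh(\lambda c_0)>c_0$, and then choose $\rho_0$ so that the error is smaller than this gap. If $\sigma_i\bar\phi_i\ge c_0$ at all times before $t\ge0$, then $\sigma_i\bar\phi_i(t)>c_0$. The premise holds at $t=0$, and continuity preserves it for all later times. ∎

### Construction of the input for heterogeneous adaptation (Theorem 4)

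Here constants may depend on $g$ and $\gamma$, but not on the population. Write $(u,v)_N=N^{-1}u\cdot v$, with norm $\|\cdot\|_N$. Put $\omega_l=\sqrt{-\beta_l}$ and $\kappa=\min(1,\gamma)$.

**Step 1: single-neuron estimates.** For an isolated neuron, $x^2+a^2/\omega_l^2$ decays at rate at least $2\kappa$. Hence $|h_l(t)|\le e^{-\kappa t}$. Also,

$$
\frac1{H_l(i\omega)}=1+\frac{\omega_l^2-\omega^2+i\gamma\omega}{\gamma+i\omega}.
$$

For $\omega\ge0$ with $|\omega-\omega_l|\le1$, this has modulus at most $3+\gamma+1/\gamma$. So the types with $\omega_l$ in any unit interval have total fraction at most $\delta:=C/g_c^2$.

Moreover, $H_l(i\omega_l)\to1/(1+\gamma)$ as $\omega_l\to\infty$, and $|H_l|\le1$. Writing $o_\delta(1)$ for terms that vanish with $\delta$ uniformly over populations, we get

$$
\sum_lp_l\,|H_l(i\omega_l)-(1+\gamma)^{-1}|^2=o_\delta(1). \tag{S8}
$$

For $\mathcal R(t)=\sum_lp_l\cos\omega_lt$ and every integer $m\ge1$,

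$$
\int_{\mathbb R} e^{-\kappa|t|}\mathcal R(mt)^2dt\le\sum_{l,l'}\frac{2\kappa\,p_lp_{l'}}{\kappa^2+m^2(\omega_l-\omega_{l'})^2}\le C\delta. \tag{S9}
$$

**Step 2: an output pattern that sustains the oscillations.** Give the neurons of each type equally spaced phases $\theta_j$. For $t\in\mathbb R$ and $0<\eta\le1/4$, define

$$
c_j(t)=\cos(\omega_jt+\theta_j),\qquad \hat c_j=\operatorname{sgn}(c_j)(|c_j|-2\eta)_+,\qquad w=J'^\top c,
$$

$$
v_j=\tfrac12\big[\hat c_j+|\hat c_j|\tanh(w_j/\eta)\big].
$$

Thus $v_j$ lies between $0$ and $\hat c_j$. We have $\|c(t)\|_N^2=1/2$. The $w_j$ are independent Gaussian processes, with variance $g^2/2$ and correlation tending to $\mathcal R$. By the law of large numbers,

$$
\frac{(w,v)_N}{\|c\|_N^2}\to\lambda_0:=\mathbb E(|\cos\theta|-2\eta)_+\;\mathbb E[w_1\tanh(w_1/\eta)],
$$

with $\theta$ uniform. As $\eta\to0$, $\lambda_0\to(2/\pi)(g/\sqrt\pi)>1+\gamma$. Fix $\eta$ such that $\lambda:=\lambda_0/(1+\gamma)\ge1$. We claim that

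$$
\sup_t\|(h*Jv)(t)-\lambda c(t)\|_N\le o_\delta(1)+o(1), \tag{S10}
$$

where the convolution runs over the whole past.

Let $P$ project onto the span of all $c(t)$, which has dimension at most $2K$. Put $\tilde J=(\mathrm{Id}-P)J'+PJ''$, with $J''$ an independent copy of $J'$. Then $\tilde J$ has the law of $J'$. It is independent of $PJ'$, and hence of $v$.

Fix $t$. If $c'\perp c(t)$ is deterministic and $\|c'\|_N=1$, then $J'^\top c'$ is independent of $v(t)$. So $(c',J'v(t))_N=o(1)$, and $PJ'v(t)=\lambda_0c(t)+o(1)$. Since also $\|P\tilde Jv(t)\|_N=o(1)$,

$$
Jv(t)=\lambda_0c(t)+\tilde Jv(t)+o(1).
$$

W.h.p. the error is bounded uniformly in $t$, so dominated convergence allows us to convolve with $h$. By Eq. (S8), the first term becomes $\lambda c(t)+o_\delta(1)$.

Given $v$, the coordinates of $(h*\tilde Jv)(t)$ are independent centered Gaussians. Those of type $l$ have variance $g^2\|(h_l*v)(t)\|_N^2$. To bound it, let $\mathcal C(s)=\lim_N(v(t),v(t+s))_N$. Expand $\hat c_j$ in a Fourier series in its phase, and $\tanh(w_j/\eta)$ in Hermite polynomials. Both have mean zero and modulus at most one, which gives

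$$
|\mathcal C(s)|\le|\mathcal R(s)|+\sum_{m\ge1}\alpha_m|\mathcal R(ms)|,\qquad \alpha_m\ge0,\quad\sum_m\alpha_m\le1.
$$

By Eq. (S9) and the Cauchy–Schwarz inequality, the limiting variance is at most

$$
g^2\int_0^\infty\!\!\int_0^\infty e^{-\kappa(s+s')}|\mathcal C(s-s')|\,ds\,ds'\le C\sqrt\delta.
$$

This proves the estimate at fixed $t$. The vector in Eq. (S10) depends on $t$ only through the phases $(\omega_lt)_l$ on the $K$-torus. W.h.p. it is Lipschitz in these phases, uniformly in $N$. A finite net of the orbit therefore gives the supremum.

**Step 3: gains that produce this pattern.** For small $\epsilon>0$, define

$$
d_j(t,y)=\epsilon+\frac{|v_j(t)|}{\max(|y_j|,\,|\hat c_j(t)|+\eta)}\in[\epsilon,1-\epsilon],\qquad u_j=(d_j-\epsilon)y_j .
$$

We always have $|u_j|\le1$. Moreover, $u_j=v_j$ whenever $|y_j-\lambda c_j|\le\eta$. Indeed, if $v_j\ne0$ in that case, then $y_j$ has the sign of $c_j$ and $|y_j|\ge|\hat c_j|+\eta$.

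Solve

$$
\dot y=-y+z+J\operatorname{diag}(d_j)\,y,\qquad \dot z=-\gamma z+\beta y,
$$

starting at $t=0$ from the state produced by the drive $Jv$ on $(-\infty,0]$. Then

$$
y(t)=(h*Jv)(t)+\int_0^th(t-s)J\,[u-v+\epsilon y](s)\,ds.
$$

For $\epsilon\le\kappa/(6g)$, this gives $\sup_t\|y(t)\|_N\le C$.

Fix $\nu\le1/4$. By Eq. (S2) and a union bound, w.h.p. every submatrix of $J$ with at most $\lceil\nu N\rceil$ rows and columns has norm at most $C\sqrt{\nu\log(1/\nu)}$. Define the continuous function

$$
e(t)=\max_{|A|\le\lceil\nu N\rceil}\|(y-\lambda c)_A(t)\|_N .
$$

If $e(s)<\eta\sqrt\nu$, then at most $\nu N$ neurons have $|y_j-\lambda c_j|>\eta$ at time $s$. The vector $(u-v)(s)$ is supported on these neurons, and $\|(u-v)(s)\|_N\le2\sqrt\nu$. If this holds for all $0\le s<t$, then

$$
e(t)\le o_\delta(1)+o(1)+C\nu\sqrt{\log(1/\nu)}+C\epsilon .
$$

Choose first $\nu$, and then $\epsilon$ and $\delta$, so that the right-hand side is at most $\eta\sqrt\nu/2$ w.h.p. The choice of $\delta$ determines $g_0$. By continuity, $e(t)<\eta\sqrt\nu$ for all $t\ge0$.

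At each time, a fraction $2/3+o(1)$ of the neurons have $|c_j|\ge1/2$. All but $\nu N$ of them have $|y_j|\ge1/4$. Thus $y$ does not tend to zero.

**Step 4: an input that produces these gains.** Fix $N$. The functions $y_j(t)$ and $d_j(t,y(t))$ are bounded and Lipschitz in $t$. On $(0,\infty)$, the slope $\phi'$ decreases from $1$ to $0$ with nonzero derivative. For small $\alpha>0$, the implicit function theorem therefore gives bounded Lipschitz functions $x_j(t)$ with

$$
\int_0^1\phi'(x_j+r\alpha y_j)\,dr=d_j .
$$

Let $a$ solve $\dot a=-\gamma a+\beta x$, and set $I=\dot x+x-a-J\phi(x)$. This input is bounded and measurable. Since $\phi(x_j+\alpha y_j)-\phi(x_j)=\alpha d_jy_j$, both $(x,a)$ and $(x+\alpha y,a+\alpha z)$ solve Eq. (1) with this input. Their difference does not tend to zero. ∎
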